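# CONSTRUCTIONS OF DIRICHLET PRIORS WITH EXCHANGEABLE LOCATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Sethuraman's series for a Dirichlet prior uses i.i.d. locations. We determine which Pitman–Yor weights, with discount $\sigma\in[0,1)$ and strength $\eta>-\sigma$, give the same prior when the locations are exchangeable and independent of the weights. The basic space is arbitrary. The parameter $\alpha$ of the prior has total mass $a$, and some set is assumed to have measure strictly between $0$ and $a$. Let $a_0$ be the infimum of the positive values of $\alpha$. We prove three results:

1. For $\sigma\ge1/2$, suitable locations exist if and only if $\eta+\sigma\ge a-a_0$.
2. For $\sigma<1/2$, they exist if and only if $\eta-a$ is a nonnegative integer.
3. When they exist, their joint distribution is unique.

*Key words and phrases:* Coagulation, Dirichlet measures, exchangeability, Pitman–Yor process, stable laws.

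## 1. Introduction

Sethuraman (1994) obtained the Dirichlet prior of Ferguson (1973) as the distribution of a series

$$P=\sum_{n\ge1}p_n\delta_{Y_n},\qquad p_n=\theta_n\prod_{m<n}(1-\theta_m),\tag{1.1}$$

with i.i.d. Beta variables $\theta_n$ and i.i.d. locations $Y_n$. His proof uses the fact that a Dirichlet measure is the average of its posteriors (his Lemma 3.2). Expanding each posterior in the form (1.1) gives a second series for the same prior. Its weights belong to a total mass larger by one, and its locations are only exchangeable. We ask how far the weights can be changed in this way, and answer the question for the whole two-parameter family.

Let $\alpha$ be a finite measure on a measurable space $(\mathcal X,\mathcal B)$, and let $\mathcal D_\alpha$ be the Dirichlet measure with parameter $\alpha$. Put

$$a=\alpha(\mathcal X),\qquad \beta=\alpha/a,\qquad a_0=\inf\{\alpha(B):\alpha(B)>0\}.$$

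Throughout, we assume that $0<\alpha(B)<a$ for some $B$. If $a_0>0$, a partition of $\mathcal X$ into the largest possible number of sets of positive measure consists of atoms of $\alpha$. Thus $a_0=0$ unless $\alpha$ is made up of finitely many atoms.

For $0\le\sigma<1$ and $\eta>-\sigma$, the *$(\sigma,\eta)$ weights* are the $p_n$ in (1.1) with independent

$$\theta_n\sim\mathrm{Beta}(1-\sigma,\ \eta+n\sigma).$$

Their decreasing rearrangement has the distribution $\mathrm{PD}(\sigma,\eta)$ of Pitman and Yor (1997). They are the only strictly positive weights that are in size-biased order and have independent $\theta_n$ (Pitman (1996)). Sethuraman's weights correspond to $(0,a)$.

Call $(\sigma,\eta)$ *admissible* if there is an exchangeable sequence $(Y_n)$ in $\mathcal X$, independent of the $(\sigma,\eta)$ weights, for which $P$ has distribution $\mathcal D_\alpha$. Our results are the following.

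**R1** For $\sigma\ge1/2$, the pair $(\sigma,\eta)$ is admissible if and only if $\eta+\sigma\ge a-a_0$.

**R2** For $\sigma<1/2$, it is admissible if and only if $\eta-a\in\{0,1,2,\dots\}$. If this condition fails, then $P(B)$ has the wrong distribution for every exchangeable $(Y_n)$ and every $B$ with $0<\alpha(B)<a$.

**R3** For an admissible pair, the distribution of $(Y_n)$ is unique.

We now review earlier work. The closest results concern coagulation, in which weights are merged along an independent exchangeable partition. Pitman (1999, Theorem 12) merges $\mathrm{PD}(\sigma,\zeta)$ into $\mathrm{PD}(\tau,\zeta)$ for $0\le\tau<\sigma$ and $\zeta>-\tau$. Dong, Goldschmidt and Martin (2006), extending Bertoin and Goldschmidt (2004), merge $\mathrm{PD}(\sigma,\zeta+1)$ into $\mathrm{PD}(\sigma,\zeta)$. James (2009) and James, Lee and Ross (2024) develop these relations further.

Together, the two relations show that $(\sigma,\eta)$ is admissible whenever $\eta-a$ is a nonnegative integer, so that part of our results is known. The new parts are the continuum of constructions in **R1**, which includes values $\eta<a$, and the proof that no other pairs occur.

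Two other papers ask related questions. Björnberg, Mailler, Mörters and Ueltschi (2020) keep both the $\theta_n$ and the $Y_n$ i.i.d. They show that one marginal $P(B)$ with $\beta(B)\notin\{0,1/2,1\}$ determines the law of a positive $\theta_1$. Hitczenko and Letac (2014) replace each point mass by a random measure. For the uniform distribution on a simplex, they find a parameter set consisting of integers and a half-line.

The paper is arranged as follows. Section 2 constructs the locations for most of the admissible range. Section 3 verifies the construction, extends it to the rest of the range, and proves **R3**. The verification uses a symmetric stable law of index $1/\sigma$, which exists exactly when $\sigma\ge1/2$. Section 4 proves necessity in **R1** and **R2**. Section 5 gives examples, including Brownian excursions. It also shows that, for $\sigma<1/2$, the two known relations generate every coagulation within the two-parameter family.

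## 2. Construction of the Locations

Put $c=\eta-a$, and put $\rho=1/\sigma$ when $\sigma>0$. To *tilt* a distribution by $W\ge0$ is to give it the density $W/EW$.

A positive stable variable $S$ of index $\gamma\in(0,1]$ has Laplace transform $e^{-t^\gamma}$, so $S=1$ when $\gamma=1$. Its moments are

$$ES^{-u}=\frac{\Gamma(1+u/\gamma)}{\Gamma(1+u)},\qquad \operatorname{Re}u>-\gamma.\tag{2.1}$$

**The basic construction.** Let $\sigma\ge1/2$ and $-\sigma<c<1$. Take independent positive stable variables $A,A'$ of index $\rho/2$, and set

$$Z=\pm\sqrt{A/A'},$$

with an independent fair sign. Since $\rho/2>1/2$, we have $E|Z|<\infty$. Start with three independent sequences:

- weights $(q_i)$ with parameters $(0,\rho a)$;
- i.i.d. copies $(Z_i)$ of $Z$;
- i.i.d. points $(\xi_i)$ with distribution $\beta$.

Tilt their joint distribution by

$$\Big|\sum_iq_iZ_i\Big|^{\rho c}.\tag{2.2}$$

Theorem 3.4 shows that this variable has a finite positive mean. Given the three sequences, draw $I_1,I_2,\dots$ independently with probabilities $(q_i)$, and put $Y_n=\xi_{I_n}$. The locations are then conditionally i.i.d. from $\sum_iq_i\delta_{\xi_i}$.

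When $c=0$, the $Z_i$ play no role and the definition makes sense for every $\sigma\in(0,1)$. This case is Pitman's. When $c=\sigma=0$, put $Y_n=\xi_n$.

The tilt does not involve $(\xi_i)$. In each case, therefore, the locations arise by attaching i.i.d. labels from $\beta$ to the blocks of an exchangeable partition of the positive integers. The law of that partition depends only on $(\sigma,\eta,a)$.

**Larger values of $c$.** Suppose that $c\ge1$, and that either $\sigma\ge1/2$ or $c$ is an integer. Let $m=\lfloor c\rfloor$. Draw $X_1,\dots,X_m$ from the marginal distribution of a sample under the prior $\mathcal D_\alpha$. Given these points, apply the preceding construction to

$$\alpha'=\alpha+\delta_{X_1}+\dots+\delta_{X_m}.$$

This is possible because $\eta-\alpha'(\mathcal X)=c-m\in[0,1)$. Only the distribution of the labels depends on the $X_i$, so no assumption on $(\mathcal X,\mathcal B)$ is needed. The resulting locations are conditionally exchangeable, and hence exchangeable.

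## 3. The New Series Have Distribution $\mathcal D_\alpha$

We begin with three lemmas. Write $(x)_n=x(x+1)\cdots(x+n-1)$.

**Lemma 3.1.** *For exchangeable locations and any $B_1,\dots,B_n\in\mathcal B$,*

$$E\prod_{i=1}^nP(B_i)=\sum_{\pi}e_{\sigma,\eta}(\pi)\,\Pr\Big(Y_l\in\bigcap_{i\in\pi_l}B_i,\ 1\le l\le k\Big).\tag{3.1}$$

*The sum is over the partitions $\pi=\{\pi_1,\dots,\pi_k\}$ of $\{1,\dots,n\}$, and*

$$e_{\sigma,\eta}(\pi)=\frac{\prod_{l=1}^{k-1}(\eta+l\sigma)}{(\eta+1)_{n-1}}\prod_{l=1}^k(1-\sigma)_{\#\pi_l-1}.$$

*In particular,* **R3** *holds.*

**Proof.** Expand the product and group the terms according to which indices coincide. By exchangeability, the probability involving the locations depends only on the resulting partition $\pi$. The expected total weight of the terms belonging to $\pi$ is $e_{\sigma,\eta}(\pi)$, by the sampling formula of Pitman (1995).

The partition into singletons has a positive coefficient, and every other term involves fewer than $n$ locations. Induction on $n$ now shows that the law of $P$ determines that of $(Y_1,\dots,Y_n)$. ∎

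Now let $\sigma>0$, and let $S,S_1,S_2,\dots$ be independent positive stable variables of index $\sigma$. For a vector $x$ with nonnegative entries, write $|x|=\sum_jx_j$.

Fix a measurable partition $B_1,\dots,B_k$ and put $\mathbf P=(P(B_1),\dots,P(B_k))$. By de Finetti's theorem, the cells containing $Y_1,Y_2,\dots$ are i.i.d. given a random probability vector $\mathbf H=(H_1,\dots,H_k)$.

The law $\mathrm{PD}(\sigma,\eta)$ is that of the normalized jumps of a $\sigma$-stable subordinator on $[0,1]$, tilted by the power $-\eta$ of their sum (Pitman and Yor (1997, Proposition 14)). Before tilting, assigning the jumps to cells with probabilities $h_j$ produces independent totals distributed as $h_j^\rho S_j$. Hence, for $g\ge0$,

$$Eg(\mathbf P)=\frac{E\big[|V|^{-\eta}g(V/|V|)\big]}{ES^{-\eta}},\qquad V_j=H_j^\rho S_j,\tag{3.2}$$

where the $S_j$ are independent of $\mathbf H$.

For $b>0$, let $M_b$ have the law of $S^{-\sigma}$ after tilting by $S^{-b}$. By (2.1), for $r$ near zero,

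$$EM_b^r=\frac{\Gamma(\rho b+r)\,\Gamma(b)}{\Gamma(\rho b)\,\Gamma(b+\sigma r)}.\tag{3.3}$$

**Lemma 3.2.** *Let $\sigma>0$, and suppose that $\alpha_j=\alpha(B_j)>0$ for all $j$. Let $w:(0,\infty)^k\to[0,\infty]$ be measurable and homogeneous of degree $\rho c$. Suppose that, with independent $M_{\alpha_j}$,*

$$Ew(x_1^\sigma M_{\alpha_1},\dots,x_k^\sigma M_{\alpha_k})=C|x|^c\tag{3.4}$$

*for all $x\in(0,\infty)^k$, where $0<C<\infty$. Then $w$ has a finite positive integral under $\mathcal D_{(\rho\alpha_1,\dots,\rho\alpha_k)}$. If $\mathbf H$ has this distribution tilted by $w$, then $\mathbf P\sim\mathcal D_{(\alpha_1,\dots,\alpha_k)}$.*

**Proof.** Choose $\chi\ge0$ with $\int_0^\infty\chi(t)t^{\eta-1}dt=1$, and put $V(\lambda)=(\lambda_j^\rho S_j)_j$. For $g\ge0$, we evaluate

$$I=E\int_{(0,\infty)^k}w(\lambda)\,\chi(|V(\lambda)|)\,g\Big(\frac{V(\lambda)}{|V(\lambda)|}\Big)\prod_j\lambda_j^{\rho\alpha_j-1}\,d\lambda$$

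in two ways. The constants $C_i$ below are finite, positive and independent of $g$.

First write $\lambda=\ell h$ with $|h|=1$. Since $a+c=\eta$, the radial integral is

$$\int_0^\infty\ell^{\rho\eta-1}\chi(\ell^\rho|V(h)|)\,d\ell=\sigma|V(h)|^{-\eta}.$$

Therefore

$$I=C_1\int w(h)\,E\Big[|V(h)|^{-\eta}g\Big(\frac{V(h)}{|V(h)|}\Big)\Big]\,\mathcal D_{(\rho\alpha_1,\dots,\rho\alpha_k)}(dh).\tag{3.5}$$

Next hold the $S_j$ fixed and substitute $\lambda_j=(x_j/S_j)^\sigma$. Then $\lambda_j^{\rho\alpha_j-1}d\lambda_j=\sigma S_j^{-\alpha_j}x_j^{\alpha_j-1}dx_j$. The factors $S_j^{-\alpha_j}$ are the tilts that define the $M_{\alpha_j}$. Thus (3.4) gives

$$I=C_2\int|x|^c\chi(|x|)\,g(x/|x|)\prod_jx_j^{\alpha_j-1}\,dx=C_3\int g\,d\mathcal D_{(\alpha_1,\dots,\alpha_k)}.\tag{3.6}$$

For every $h$ we have $E|V(h)|^{-\eta}=ES^{-\eta}\in(0,\infty)$. Taking $g=1$ proves the assertion about the integral of $w$. Comparing (3.5) and (3.6) with (3.2) proves the rest. ∎

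The next lemma supplies solutions of (3.4). Assume $\sigma\ge1/2$, and introduce the following variables:

- $L$ is symmetric stable, with characteristic function $e^{-|s|^\rho}$;
- $G_b$ is Gamma with shape $b$ and scale 1;
- $T_b$ is the mean of a Dirichlet random measure on the line whose parameter is $\rho b$ times the law of $Z$;
- for real $d>1$, $\Theta_d$ is symmetric with $\Theta_d^2\sim\mathrm{Beta}(\frac12,\frac{d-1}2)$.

In identities in distribution, the variables on each side are independent. Conditioning on $A$ shows that $L$ is distributed as $\sqrt{2A}$ times a standard normal variable. Since $G_{d/2}\Theta_d^2\stackrel{\rm st}{=}G_{1/2}$, it follows that

$$L\stackrel{\rm st}{=}2\sqrt{AG_{d/2}}\;\Theta_d\qquad(d>1).\tag{3.7}$$

The computation below is a symmetric counterpart of those for ratios of stable variables in James (2010). See also Kotz and Ostrovskii (1996).

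**Lemma 3.3.** *Let $\sigma\ge1/2$ and $b>0$.*

(a) *We have $M_bT_b\stackrel{\rm st}{=}L$.*

(b) *If $1<d\le1+\rho b$, then $T_b\stackrel{\rm st}{=}R\,\Theta_d$ for some random variable $R\ge0$.*

**Proof.** Stability gives $A'+s^2A\stackrel{\rm st}{=}(1+|s|^\rho)^{2/\rho}A$. By the symmetry of $Z$,

$$E\log(1-isZ)=\tfrac12E\log(1+s^2A/A')=\sigma\log(1+|s|^\rho).$$

A Dirichlet random measure is a gamma process divided by its total mass, and it is independent of that mass. So $G_{\rho b}T_b$ is the integral of the identity function against a gamma process. Its characteristic function is

$$\exp\{-\rho b\,E\log(1-isZ)\}=(1+|s|^\rho)^{-b}.$$

This is also the characteristic function of $G_b^\sigma L$. Consequently, for $r$ near zero,

$$E|T_b|^r=E|L|^r\,\frac{\Gamma(b+\sigma r)\,\Gamma(\rho b)}{\Gamma(b)\,\Gamma(\rho b+r)}.\tag{3.8}$$

Absolute moments of all orders near zero determine a symmetric law. Thus (3.3) and (3.8) prove (a).

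For (b), put $d'=1+\rho b$. Substitute $E|L|^r=2^rEA^{r/2}\,\Gamma(\frac{1+r}2)/\Gamma(\frac12)$ in (3.8). Applying the duplication formula to $\Gamma(\rho b+r)$ and $\Gamma(\rho b)$ gives

$$E|T_b|^r=EA^{r/2}\cdot\frac{\Gamma(b+\sigma r)\,\Gamma(\frac{\rho b}2)}{\Gamma(b)\,\Gamma(\frac{\rho b+r}2)}\cdot\frac{\Gamma(\frac{1+r}2)\,\Gamma(\frac{d'}2)}{\Gamma(\frac12)\,\Gamma(\frac{d'+r}2)}.$$

The last factor is $E|\Theta_{d'}|^r$. By (2.1), the middle factor is $EA_*^{-r/2}$, where $A_*$ has the law of $A$ tilted by $A^{-\rho b/2}$. Hence

$$T_b\stackrel{\rm st}{=}\sqrt{A/A_*}\;\Theta_{d'}.$$

For $d<d'$, use in addition $\Theta_{d'}\stackrel{\rm st}{=}\sqrt W\,\Theta_d$ with $W\sim\mathrm{Beta}(\frac d2,\frac{d'-d}2)$. ∎

**Theorem 3.4.** *Suppose that $c$ is a nonnegative integer, or that $\sigma\ge1/2$ and $c>-\sigma$. Then the locations of Section 2 are well defined, and $P\sim\mathcal D_\alpha$. When $\sigma=1/2$, the basic construction itself works for every $c>-1/2$.*

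**Proof.** Consider the basic construction and a partition $B_1,\dots,B_k$. Null cells almost surely contain no location, so we may assume that every $\alpha_j$ is positive.

By Sethuraman's theorem, before tilting, $\sum_iq_i\delta_{(\xi_i,Z_i)}$ is a Dirichlet random measure. Its parameter is the product of $\rho\alpha$ and the law of $Z$. The masses $H_j$ of the sets $B_j\times\mathbb R$ have distribution $\mathcal D_{(\rho\alpha_1,\dots,\rho\alpha_k)}$. The normalized restrictions to these sets are Dirichlet random measures, independent of one another and of the masses. Hence

$$\sum_iq_iZ_i=\sum_jH_jT_{\alpha_j},$$

with the $T_{\alpha_j}$ independent of one another and of $\mathbf H$. The tilt (2.2) therefore tilts the law of $\mathbf H$ by

$$w(\lambda)=E\Big|\sum_j\lambda_jT_{\alpha_j}\Big|^{\rho c}.$$

Let $L_j$ be independent copies of $L$. Lemma 3.3(a) and stability give

$$\sum_jx_j^\sigma M_{\alpha_j}T_{\alpha_j}\stackrel{\rm st}{=}\sum_jx_j^\sigma L_j\stackrel{\rm st}{=}|x|^\sigma L.\tag{3.9}$$

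So (3.4) holds with $C=E|L|^{\rho c}$. This is finite when $-1<\rho c<\rho$, that is, when $-\sigma<c<1$. For $\sigma=1/2$ the variable $L$ is normal, and $c>-1/2$ suffices. Lemma 3.2 now shows that the tilt is legitimate and that $\mathbf P$ has the required law.

For $c=0$ and $\sigma>0$, apply Lemma 3.2 with $w=1$. The case $c=\sigma=0$ is Sethuraman's theorem.

For $c\ge1$, these cases show that the law of $P$ given $X_1,\dots,X_m$ is $\mathcal D_{\alpha'}$. This is the posterior distribution given the sample, so its average is $\mathcal D_\alpha$. ∎

To go below $c=-\sigma$ we need moments of order less than $-1$. We obtain them by replacing the absolute value in (2.2) with a length in a higher, possibly fractional, dimension.

**Theorem 3.5.** *If $\sigma\ge1/2$ and $\eta+\sigma\ge a-a_0$, then $(\sigma,\eta)$ is admissible.*

**Proof.** By Theorem 3.4, only $-\sigma-a_0\le c\le-\sigma$ remains.

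Suppose first that $c>-\sigma-a_0$. Then $a_0>0$, and we take $B_1,\dots,B_k$ to be a partition into atoms of $\alpha$. Put $d=1+\rho a_0$. By Lemma 3.3(b), every $T_{\alpha_j}$ is a scale mixture of $\Theta_d$.

We use the product formula for Bessel functions in the form given by Kingman (1963). If $d>1$, $u,v\ge0$, and $\Theta,\Theta',\Theta''$ are independent copies of $\Theta_d$, then

$$u\Theta+v\Theta'\stackrel{\rm st}{=}(u^2+v^2+2uv\Theta'')^{1/2}\,\Theta.$$

Applying this formula $k-1$ times produces a jointly measurable random function $N(\lambda)\ge0$, homogeneous of degree one, such that

$$\sum_j\lambda_jT_{\alpha_j}\stackrel{\rm st}{=}N(\lambda)\,\Theta_d.$$

Put $N_x=N(x_1^\sigma M_{\alpha_1},\dots,x_k^\sigma M_{\alpha_k})$, with the $M_{\alpha_j}$ independent of $N$. By (3.9) and (3.7),

$$N_x\Theta_d\stackrel{\rm st}{=}2|x|^\sigma\sqrt{AG_{d/2}}\;\Theta_d.$$

The characteristic function of $\log|\Theta_d|$ is a ratio of gamma functions and has no zeros. We can therefore cancel $\Theta_d$ and obtain

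$$N_x\stackrel{\rm st}{=}2|x|^\sigma\sqrt{AG_{d/2}}.$$

The moment of order $\rho c$ is finite, since $-d<\rho c<0$. Hence $w(\lambda)=EN(\lambda)^{\rho c}$ satisfies (3.4).

Take $\mathbf H$ as in Lemma 3.2. Given $\mathbf H$, draw the $Y_n$ independently from $\sum_jH_j\beta(\cdot\mid B_j)$. Then $\mathbf P\sim\mathcal D_{(\alpha_1,\dots,\alpha_k)}$. Each measurable set differs from a union of the $B_j$ by an $\alpha$-null set, which almost surely contains no location. It follows that $P\sim\mathcal D_\alpha$.

Finally, let $c=-\sigma-a_0$. Take $\eta_i\downarrow\eta$, with the locations already constructed for $(\sigma,\eta_i)$.

- If $a_0>0$, pass to a subsequence along which the law of $\mathbf H$ converges. Define the locations from the limit as above.
- If $a_0=0$, use the exchangeable partitions of Section 2. Pass to a subsequence along which the laws of their restrictions to every $\{1,\dots,n\}$ converge. The limits define an exchangeable partition, whose blocks we label independently from $\beta$.

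In both cases the probabilities on the right of (3.1) converge to those for the limiting locations. The coefficients are continuous in $\eta$. So the series with the $(\sigma,\eta)$ weights and the limiting locations has all the joint moments of $\mathcal D_\alpha$, and these determine its law. ∎

## 4. No Other Pairs Are Admissible

There are two obstructions. The first comes from the event that one weight is close to 1.

**Lemma 4.1.** *If $(\sigma,\eta)$ is admissible, then $\eta+\sigma\ge a-a_0$.*

**Proof.** Let $0<\alpha(B)<a$. Exchangeability gives $\Pr(Y_1\in B)=EP(B)=\beta(B)$. Thus, for some $C>0$ and all small $\varepsilon$,

$$\Pr\{P(B^c)<\varepsilon\}\ge\beta(B)\Pr(\theta_1>1-\varepsilon)\ge C\varepsilon^{\eta+\sigma}.$$

Under $\mathcal D_\alpha$ the left side is $O(\varepsilon^{a-\alpha(B)})$. Hence $\eta+\sigma\ge a-\alpha(B)$. Now take the supremum over $B$. ∎

The second obstruction is present only for $\sigma<1/2$. It is a smoothness property that survives every choice of exchangeable locations.

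**Lemma 4.2.** *Let $\sigma<1/2$, let the locations be exchangeable, and suppose that $0<P(B)<1$ almost surely. Then $U=\log\{P(B)/P(B^c)\}$ has a continuous density $f$, and*

$$F(u)=(1+e^u)^\eta f(u)$$

*extends analytically to a strip $|\operatorname{Im}z|<\pi+\delta$ for some $\delta>0$.*

**Proof.** Let $(H,1-H)$ be the de Finetti vector of the partition $(B,B^c)$. The hypothesis forces $0<H<1$ almost surely.

If $\sigma=0$, the law of $P(B)$ given $H$ is $\mathrm{Beta}(\eta H,\eta(1-H))$. Hence

$$F(z)=E\left[\frac{\Gamma(\eta)}{\Gamma(\eta H)\,\Gamma(\eta(1-H))}\,e^{\eta Hz}\right].$$

The ratio of gamma functions is bounded, so $F$ is entire.

Now let $0<\sigma<1/2$. Let $S_*$ have the law of $S$ tilted by $S^{-\eta}$, independently of $S_1$. By (2.1),

$$K(s)=E(S_1/S_*)^s=\frac1{ES^{-\eta}}\cdot\frac{\Gamma(1-\rho s)}{\Gamma(1-s)}\cdot\frac{\Gamma(1+\rho\eta+\rho s)}{\Gamma(1+\eta+s)}$$

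for $-\eta-\sigma<\operatorname{Re}s<\sigma$. On each vertical line in this strip, Stirling's formula bounds $|K(s)|$ by a constant times a power of $1+|\operatorname{Im}s|$ times $e^{-\pi(\rho-1)|\operatorname{Im}s|}$. By Fourier inversion, $\log(S_1/S_*)$ has the density

$$\kappa(z)=\frac1{2\pi}\int_{-\infty}^\infty e^{-(s_0+iy)z}K(s_0+iy)\,dy,$$

for any $s_0\in(-\eta-\sigma,\sigma)$. The integral is analytic in $|\operatorname{Im}z|<\pi(\rho-1)$.

Both $s_0=0$ and $s_0=-\eta$ are allowed, since $\eta>-\sigma$. On every narrower strip we therefore have

$$|\kappa(z)|\le C\min(1,e^{\eta\operatorname{Re}z}).\tag{4.1}$$

Put $J=\rho\log\{H/(1-H)\}$. Since $1+V_1/V_2=|V|/V_2$, formula (3.2) gives, for $g\ge0$,

$$E[(1+e^U)^\eta g(U)]=\frac{E[V_2^{-\eta}g(\log(V_1/V_2))]}{ES^{-\eta}}=E\big[(1-H)^{-\rho\eta}g\big(J+\log(S_1/S_*)\big)\big].$$

Thus $U$ has a density, and we may take

$$F(z)=E\big[(1-H)^{-\rho\eta}\kappa(z-J)\big].\tag{4.2}$$

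Now $(1-H)^{-\rho\eta}=(1+e^{\sigma J})^{\rho\eta}\le C\max(1,e^{\eta J})$. By (4.1), the integrand in (4.2) has modulus at most a constant times $\max(1,e^{\eta\operatorname{Re}z})$, uniformly in $H$. So $F$ is analytic in $|\operatorname{Im}z|<\pi(\rho-1)$. This proves the lemma, because $\rho>2$. ∎

**Theorem 4.3.** *Statements* **R1**, **R2** *and* **R3** *hold.*

**Proof.** Theorem 3.5 and Lemma 4.1 give **R1**. Lemma 3.1 gives **R3**, and Theorem 3.4 gives sufficiency in **R2**.

For necessity in **R2**, let $\sigma<1/2$. Suppose that $P(B)\sim\mathrm{Beta}(b,a-b)$ for one set with $b=\alpha(B)\in(0,a)$. The density of $U$ is then proportional to $e^{bu}(1+e^u)^{-a}$. By the identity theorem,

$$F(z)=Ce^{bz}(1+e^z)^c,\qquad|\operatorname{Im}z|<\pi,$$

with $C>0$. As $y\uparrow\pi$, it follows that $|F(iy)|/(\pi-y)^c\to C$.

By Lemma 4.2, $F$ is analytic at $i\pi$. Therefore $c$ is its order of vanishing there, which is a nonnegative integer. ∎

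## 5. Examples

**Discount one half.** Here $Z=\pm1$. Splitting $\sum_iq_i\delta_{\xi_i}$ according to the sign of $Z_i$ gives

$$\Lambda P_1+(1-\Lambda)P_2,\tag{5.1}$$

where $\Lambda,P_1,P_2$ are independent and $P_1,P_2\sim\mathcal D_\alpha$. Before tilting, $\Lambda\sim\mathrm{Beta}(a,a)$. The tilt is $|2\Lambda-1|^{2c}$. After tilting, $\Lambda$ is therefore symmetric about $1/2$, with

$$(2\Lambda-1)^2\sim\mathrm{Beta}(\eta-a+\tfrac12,\ a).$$

For every $\eta>a-1/2$, the $(1/2,\eta)$ weights with locations sampled from (5.1) give $\mathcal D_\alpha$. Passing to the limit in (3.1) shows that this remains true at $\eta=a-1/2$, with $\Lambda=1/2$.

**Brownian excursions.** Say that one law of weights *coagulates* to another if summing the weights over the blocks of some independent exchangeable partition gives the second law, up to order.

Let $\alpha$ be $a$ times Lebesgue measure on $[0,1]$. Then $\mathrm{PD}(\sigma,\eta)$ coagulates to $\mathrm{PD}(0,a)$ exactly when $(\sigma,\eta)$ is admissible. In one direction, label the blocks independently from $\beta$. In the other, use the partition formed by ties among the $Y_n$.

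The excursion lengths of a Brownian bridge have law $\mathrm{PD}(1/2,1/2)$. Those of Brownian motion on $[0,1]$, including the last incomplete one, have law $\mathrm{PD}(1/2,0)$ (Pitman and Yor (1997)). By **R1**, the bridge lengths coagulate to $\mathrm{PD}(0,a)$ exactly when $0<a\le1$. The lengths for Brownian motion do so exactly when $0<a\le1/2$. The two known relations give only $a=1/2$, and only for the bridge.

The extreme case for the bridge has a simple description. Toss a fair coin for each excursion. Seat the heads and the tails in two independent Chinese restaurant processes with parameter 1. The total lengths at the tables then have law $\mathrm{PD}(0,1)$, the limiting law of the normalized cycle lengths of a uniform random permutation.

**Generalized arcsine laws.** Take $\mathcal X=\{0,1\}$, $\sigma>0$ and $\eta=0$. Given the de Finetti variable $H$, the law of $P(\{1\})$ is that of

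$$\frac{H^\rho S_1}{H^\rho S_1+(1-H)^\rho S_2}.$$

This is the generalized arcsine law of Lamperti (1958), with index $\sigma$ and mean $H$. By **R1** and **R2**, $\mathrm{Beta}(b_1,b_2)$ is a mixture of such laws of index $\sigma$ if and only if

$$\sigma\ge\max(\tfrac12,b_1,b_2).$$

The classical arcsine law is the case $\sigma=b_1=b_2=1/2$.

**Other Pitman–Yor targets.** Lemma 4.2 makes no use of the Dirichlet distribution. It therefore also settles coagulation within the two-parameter family when the initial discount is below one half.

**Theorem 5.1.** *Let $0\le\sigma<1/2$, $\eta>-\sigma$, $0\le\tau<1$ and $\zeta>-\tau$. Then $\mathrm{PD}(\sigma,\eta)$ coagulates to $\mathrm{PD}(\tau,\zeta)$ if and only if $\tau\le\sigma$ and $\eta-\zeta$ is a nonnegative integer.*

**Proof.** For sufficiency, apply the relation of Dong, Goldschmidt and Martin $\eta-\zeta$ times. If $\tau<\sigma$, follow it with Pitman's relation. Successive independent exchangeable coagulations form an exchangeable coagulation (Bertoin (2006, Chapter 4)).

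For necessity, recall that the number of distinct values in a sample of size $n$ from $\mathrm{PD}(\sigma,\eta)$ has almost sure order $n^\sigma$, or $\log n$ when $\sigma=0$ (Pitman (2006, Section 3.3)). Merging cannot increase this number, so $\tau\le\sigma$.

The largest weight of $\mathrm{PD}(\tau,\zeta)$ exceeds $1-\varepsilon$ with probability $O(\varepsilon^{\zeta+\tau})$. Indeed, for $\varepsilon<1/2$ such a weight comes first in size-biased order with probability at least $1/2$. Merging cannot decrease the largest weight. As in Lemma 4.1, we obtain $\eta+\sigma\ge\zeta+\tau$, and hence $\eta-\zeta>-1$.

Finally, label the merged blocks with independent fair coins. Let $f$ be the density of the log odds of the total weight labelled heads. Lemma 4.2 applies both to the original weights and to the merged weights. Thus $(1+e^z)^\eta f(z)$ and $(1+e^z)^\zeta f(z)$ both extend analytically to a neighborhood of $i\pi$, and neither is identically zero.

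Their ratio $(1+e^z)^{\eta-\zeta}$ is consequently meromorphic at $i\pi$. So $\eta-\zeta$ is an integer, and it is nonnegative because it exceeds $-1$. ∎

We do not determine the corresponding set of parameters when $\sigma\ge1/2$ and $\tau>0$.
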